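\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newcommand{\srp}{\textsf{SRP}}
\newcommand{\pucb}{\textsf{PathUCB}}
\newcommand{\alg}{\textsf{PathMOSS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\kl}{kl}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Counting Failures: Minimax Regret for Stochastic Reset Pathfinding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Stochastic Reset Pathfinding} (\srp{}), an agent repeatedly attempts a
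source-to-goal path in a graph with $m$ unreliable edges and is sent back at the first
failure. Sharon and Zhang bounded the regret by a sum over all suboptimal paths. The
best edge-level bounds avoid this sum but grow with the path length. We remove both
dependencies with \alg{}, an anytime algorithm that runs Dijkstra once per episode and
measures its knowledge of an edge by the number of times that edge has failed. Let
$p^*$ be the optimal reliability and $\sigma^2=p^*(1-p^*)$. One tuning of \alg{} has
regret $O((m+\sum_e\sigma^2/\Delta_e)\ln T)$, where $\Delta_e$ is the gap of edge $e$.
It also satisfies a path-level bound that, up to a universal constant, is at most that
of Sharon and Zhang on every instance. A second tuning has regret
$O(\min\{p^*T,\ \sigma\sqrt{mT}+m\})$, with no logarithmic factor and no knowledge of
$p^*$. A matching lower bound shows that this is the minimax regret of \srp{} as a
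function of $m$, $T$ and $p^*$.
\end{abstract}

\section{Introduction}

A payment sent over several channels, or an entangled state passed along a chain of
quantum repeaters, is lost as soon as one link fails. The sender learns which link was
responsible and must start again. Sharon and Zhang~\cite{sz} called the resulting
learning problem \emph{Stochastic Reset Pathfinding} (\srp{}) and identified it as a
combinatorial cascading bandit (CCB)~\cite{ccb}. Their main theorem bounds the regret
of their algorithm \pucb{} by a sum with one term for each suboptimal path.

That sum can have exponentially many terms. Earlier bounds that sum over edges pay
instead for the length of the longest path, because the estimation errors of many edges
add up in each episode (Table~\ref{tab:bounds}). We show that neither cost is necessary.
Although an episode may observe many edges, \emph{at most one edge fails}. We use
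failures both to measure information and to account for regret, so that each episode
resembles at most one pull in an $m$-armed bandit, where $m$ is the number of edges.
Writing $p^*$ for the optimal reliability and $\sigma^2=p^*(1-p^*)$, we obtain the
following.
\begin{itemize}
\item \textbf{Algorithm.} \alg{} (Algorithm~\ref{alg:main}) has a closed-form index and
one parameter $\kappa\in[1,m]$. It needs neither the horizon nor any bound on the edge
probabilities.
\item \textbf{Gap-dependent regret.} With $\kappa=1$ the regret is
$O((m+\sum_e\sigma^2/\Delta_e)\ln T)$, with no dependence on the number or length of
the paths. The same tuning satisfies the path-level bound of~\cite{sz}, up to a
universal constant, with a smaller path complexity and without the remaining terms
(Theorem~\ref{thm:main}(a,b)).
\item \textbf{Minimax regret.} With $\kappa=m$ the regret is
$O(\min\{p^*T,\sigma\sqrt{mT}+m\})$, which is optimal up to a universal constant
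(Theorems~\ref{thm:main}(c) and~\ref{thm:lower}).
\item \textbf{Other feasible sets.} For conjunctive CCBs with an arbitrary feasible set,
the same index gives $O(\sum_e\ln T/\Delta_e)$ and $O(\sqrt{mT})$
(Proposition~\ref{prop:ccb}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Leading terms of regret bounds for \srp{}, up to constants. $L_{\max}$ is the
maximum path length. The other quantities are defined in Section~\ref{sec:theory}.}
\label{tab:bounds}
\begin{tabular}{lll}
\toprule
 & Gap-dependent & Gap-free\\
\midrule
\pucb{}~\cite{sz} & $\sum_\pi C(\pi)^2\ln T/\Delta(\pi)$ & not given\\
CombCascade~\cite{ccb} & $(L_{\max}/p^*)\sum_e\ln T/\Delta_e$ & $\sqrt{L_{\max}mT\ln T/p^*}$\\
CUCB~\cite{wc} & $L_{\max}\sum_e\ln T/\Delta_e$ & $\sqrt{L_{\max}mT\ln T}$\\
BCUCB-T~\cite{liu22,liu23} & $\ln L_{\max}\sum_e\ln T/\Delta_e$ & $\sqrt{mT\ln L_{\max}\ln T}$\\
\midrule
\alg{}, $\kappa=1$ & $\sigma^2\sum_e\ln T/\Delta_e$ & $\sigma\sqrt{mT\ln m}$\\
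\alg{}, $\kappa=m$ & $\sigma^2\sum_e\ln T/\Delta_e+m\sigma^2/\Delta_{\min}$ & $\sigma\sqrt{mT}$\\
Lower bound (parallel routes) & $\sigma^2\sum_e\ln T/\Delta_e$ & $\sigma\sqrt{mT}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

We use the model and, where possible, the notation of~\cite{sz}.

\begin{definition}[\srp{} Environment]
An environment consists of a directed graph $G=(V,E)$ with $m=|E|$, distinct nodes $v_s$
and $v_g$, and success probabilities $(p_e)_{e\in E}$. Only the probabilities are hidden
from the agent. The set $\Psi$ of simple paths from $v_s$ to $v_g$ is nonempty.
\end{definition}

We discard nodes that cannot be reached from $v_s$, and write $e^-$ for the tail of $e$.

\textbf{Dynamics and feedback.} In episode $t$ the agent picks $\pi_t\in\Psi$ and tries
its edges in order until one fails or the goal is reached. It sees the outcome of every
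edge it tries. We realize the outcomes by giving each edge $e$ its own independent
infinite sequence of i.i.d.\ Bernoulli$(p_e)$ variables, read one per attempt.

\begin{assumption}[Non-degeneracy]
\label{ass}
Every $p_e$ lies in $(0,1]$, and no path in $\Psi$ succeeds with probability one.
\end{assumption}

This is assumed throughout. It is weaker than the assumption in~\cite{sz} that
$p_e\in[p_{\min},1)$ for a known $p_{\min}>0$.

\textbf{Objective.} Let $P(\pi)=\prod_{e\in\pi}p_e$. Fix a maximizer $\pi^*\in\Psi$,
which need not be unique, and put $p^*=P(\pi^*)$, $\Delta(\pi)=p^*-P(\pi)$ and
$\Delta_t=\Delta(\pi_t)$. The regret is
\[
R(T)=\E\sum_{t=1}^T\Delta_t .
\]
We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$. We also write
$\|X\|_r=(\E|X|^r)^{1/r}$, $y_+=\max\{y,0\}$ and $\Lambda(y)=\ln(3+y)$.

\subsection{Structural Properties of Failures}

For a simple path $\pi=(e_1,\dots,e_L)$ starting at $v_s$, abbreviate $p_i=p_{e_i}$ and
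set
\[
Q_i(\pi)=\prod_{l<i}p_l,\qquad S_i(\pi)=\prod_{l>i}p_l,\qquad f_i(\pi)=Q_i(\pi)(1-p_i).
\]
The first two are the prefix and suffix reliabilities of~\cite{sz}. The third is the
probability that an attempt ends with the failure of $e_i$, so $\sum_if_i=1-P(\pi)$.

Let $F_e(t)$ be the number of failures of $e$ before episode $t$, and let
$n_t=1+\sum_eF_e(t)\le t$. Distinct episodes in which $e$ fails have distinct values of
$F_e(t)$, and distinct failed episodes have distinct values of $n_t$. A quantity
indexed by $t$ is \emph{predictable} if it is determined by the environment, by $\pi_t$
and by the observations before episode $t$.

\begin{lemma}[Charging the Failed Edge]
\label{lem:charge}
For predictable charges $g_t(e)\ge0$, with $e_i$ denoting the $i$-th edge of $\pi_t$,
\[
\E\sum_{t\le T}\sum_i f_i(\pi_t)\,g_t(e_i)
=\E\sum_{t\le T}\sum_{e}g_t(e)\,\one\{e\text{ fails in episode }t\}.
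\]
\end{lemma}
\begin{proof}
Given $\pi_t$ and the past, $e_i$ fails in episode $t$ with probability $f_i(\pi_t)$,
and edges outside $\pi_t$ do not fail.
\end{proof}

\begin{lemma}[Failure Budget]
\label{lem:budget}
For every path starting at $v_s$ and every $0\le j\le L$,
\[
\sum_{i\le j}\frac{1-p_i}{\sqrt{Q_ip_i}}\le\frac{2(1-Q_{j+1})}{\sqrt{Q_{j+1}}}.
\]
\end{lemma}
\begin{proof}
Since $1-p_i\le2(1-\sqrt{p_i})$, the $i$-th term is at most
$2(Q_{i+1}^{-1/2}-Q_i^{-1/2})$. These bounds sum to
$2(1-\sqrt{Q_{j+1}})/\sqrt{Q_{j+1}}$, and $\sqrt{Q_{j+1}}\ge Q_{j+1}$.
\end{proof}

\section{Related Work}

\paragraph{Cascading bandits and triggered arms.}
Kveton et al.~\cite{ccb} introduced CCBs. Wang and Chen~\cite{wc} removed the factor
$1/p^*$ from their bound by treating cascades as bandits with probabilistically
triggered arms. Building on~\cite{mm}, Liu et al.~\cite{liu22,liu23} used Bernstein
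confidence intervals to make the dependence on $L_{\max}$ logarithmic. Theirs are the
strongest earlier edge-level and gap-free bounds for \srp{} that we know of, and
Table~\ref{tab:bounds} quotes them in their most favourable form. The algorithm
of~\cite{liu22} that removes the action size altogether is for the setting without
triggering. Vial et al.~\cite{vial} determined the minimax regret of top-$K$ cascading
bandits up to logarithms, and showed that Hoeffding-based UCB is suboptimal there.

\paragraph{Regret without logarithmic factors.}
Our exploration rate and the peeling in Lemma~\ref{lem:under} come from
MOSS~\cite{moss} and its anytime and exponential-family versions~\cite{dp,mg}. Ye et
al.~\cite{ye} adapted MOSS to actions of size at most $K$. For cascades with
$K\le m/2$ their bound is $\sqrt{KmT}\ln K$ divided by the smallest probability of
observing a whole action. For ordinary $m$-armed bandits, Qin et al.~\cite{qin} obtain
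the leading term $\sigma\sqrt{mT\ln m}$, and Zhang~\cite{mz} obtains minimax-optimal
first-order regret. Applied to \srp{}, these two results need one arm per path.

\paragraph{Routing and reinforcement learning.}
Talebi et al.~\cite{talebi} use KL indices for geometric link delays, with additive
costs and no resets. \srp{} can also be written as an episodic MDP with total reward at
most one. Horizon-free bounds~\cite{zjd} then apply, but they carry polylogarithmic
factors and an additive term quadratic in the number of states.

\paragraph{Borrowed techniques.}
Lemma~\ref{lem:charge} is the triggering probability equivalence of~\cite{liu23},
applied to the event that an edge fails instead of the event that it is observed.
Discarding small errors before summing is the reverse amortization of~\cite{wc}.
Passing to a prefix, and cancelling the edges shared with $\pi^*$, follow~\cite{ccb}.
The suffix-weighted telescoping behind Theorem~\ref{thm:main}(b) is from~\cite{sz}. Our
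index uses the classical variance-stabilizing transform of the negative binomial
law~\cite{anscombe}, and closed-form indices based on Hellinger distance appear
in~\cite{ucboost}. What we add is the accounting by failures, the dependence of the
bonus on Dijkstra's labels, and the analysis of the two in Lemmas~\ref{lem:labels}
and~\ref{lem:key}.

\section{A Failure-Driven Graph Search for \srp{}}
\label{sec:alg}

\alg{} keeps the estimate--search--traverse loop of the Log-Dijkstra scheme
in~\cite{sz}. It changes the estimator, and it evaluates the estimator during the
search.

\begin{algorithm}[ht]
\caption{\alg{}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Graph $G$, source $v_s$, goal $v_g$, parameter $\kappa\in[1,m]$
\FOR{$t=1,2,\dots$}
\STATE Run Dijkstra from $v_s$ with multiplicative labels, starting from $x_t(v_s)=1$
and settling the largest label first, until all nodes are settled. When $v$ is settled,
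set
\[
\hat p_e(t)=q_{e,F_e(t)}\bigl(n_t\,x_t(v)/\kappa\bigr)
\]
for each edge $e$ leaving $v$, and offer the label $x_t(v)\hat p_e(t)$ to the head of
$e$.
\STATE Traverse the path $\pi_t$ from $v_s$ to $v_g$ in the search tree, and record the
outcomes.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Index}

Let $\bar p_{e,k}$ be the fraction of successes among the attempts of $e$ up to and
including its $k$-th failure. For $\tau>0$, set $q_{e,k}(\tau)=1$ if $k\le3$. For
$k\ge4$, set
\begin{equation}
\label{eq:index}
q_{e,k}(\tau)=\left(\frac{\sqrt{\bar p_{e,k}}+h_k(\tau)}{1+h_k(\tau)\sqrt{\bar p_{e,k}}}\right)^{2},
\qquad h_k(\tau)=\sqrt{1-(1+\tau/k)^{-4/k}} .
\end{equation}
The index lies in $(0,1]$ and is nondecreasing in $\tau$. It adds a bonus on the scale
$\artanh\sqrt p$. On that scale the estimation error after $k$ failures is of order
$k^{-1/2}$ at most, whatever the value of $p_e$ (Lemma~\ref{lem:conc}).

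\subsection{The Labels}

Each $\hat p_e(t)$ is fixed before the search first reads it. The search is therefore
an ordinary run of Dijkstra on the nonnegative weights $-\ln\hat p_e(t)$. In particular,
$x_t(v)$ is the maximum of $\prod_e\hat p_e(t)$ over paths from $v_s$ to $v$, and every
prefix of $\pi_t$ attains this maximum.

\begin{remark}[Choice of the Clock]
Anytime MOSS would use $\tau=t/m$. Replacing $t$ by $n_t$ adapts the bonus to $p^*$
near one, where failures are rare. Multiplying by $x_t(v)$ adapts it to $p^*$ near zero,
where deep edges are rarely reached.
\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

We assume that some path is suboptimal, since otherwise $R(T)=0$.

\begin{definition}[Gaps and Path Complexities]
Let $\tilde E$ be the set of edges outside $\pi^*$ that lie on a suboptimal path. For
$e\in\tilde E$, let $\Delta_e=\min\{\Delta(\pi):e\in\pi,\ \Delta(\pi)>0\}$. Let
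$\Delta_{\min}$ be the smallest positive gap of a path. For $\pi\in\Psi$, let
\[
C(\pi)=\sum_i\frac{S_i}{\sqrt{Q_i}},\qquad
\tilde C(\pi)=\sum_i\frac{S_i\sqrt{1-p_i}}{\sqrt{Q_i}}\le C(\pi).
\]
\end{definition}

The main theorem of~\cite{sz} states that \pucb{} with exploration parameter
$\rho\ge2$ satisfies
\begin{equation}
\label{eq:sz}
R(T)\le\sum_{\pi:\Delta(\pi)>0}\left(\frac{8\rho\,C(\pi)^2}{\Delta(\pi)}
+\frac{24}{Q_{|\pi|}(\pi)}\right)\ln T+O\!\left(m+\frac{|\Psi|L_{\max}}{T}\right).
\end{equation}
Section~\ref{sec:upper} gives our upper bounds, Section~\ref{sec:lower} gives lower
bounds, and Section~\ref{sec:disc} compares them with~\eqref{eq:sz}.

\subsection{Regret Upper Bounds}
\label{sec:upper}

\begin{definition}[Per-Edge Errors]
For $p_e<1$, the \emph{overestimation} and the \emph{underestimation} of $e$ are
\[
u_{e,k}(\tau)=\frac{\bigl(\sqrt{q_{e,k}(\tau)}-\sqrt{p_e}\bigr)_+}{1-p_e},\qquad
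d_e(\tau)=\sup_{k\ge0}\Bigl(1-\frac{q_{e,k}(\tau)}{p_e}\Bigr)_+ .
\]
If $p_e=1$, the index of $e$ is always $1$ and we set both errors to zero.
\end{definition}

Both errors lie in $[0,1]$ and depend only on the outcome sequence of $e$. As functions
of $\tau$, the first is nondecreasing and the second is nonincreasing.

\textbf{Estimation properties.} The next two lemmas concern a single edge. They are
proved in Appendix~\ref{app:conc}.

\begin{lemma}[Underestimation]
\label{lem:under}
For every $\tau>0$, $\ \|d_e(\tau)\|_3\lesssim(1-p_e)/\sqrt{p_e\tau}$.
\end{lemma}

\begin{lemma}[Cumulative Overestimation]
\label{lem:over}
For every $\eta>0$ there is a random variable $\Xi_e(\eta)\ge0$, depending only on the
outcome sequence of $e$, such that $\E\,\Xi_e(\eta)\lesssim1/\eta$ and, simultaneously
for all $\tau>0$,
\[
W_e(\eta,\tau):=\sum_{k\ge0}u_{e,k}(\tau)\,\one\{u_{e,k}(\tau)>\eta\}
\lesssim\Xi_e(\eta)+\frac{\Lambda(\tau\eta^2)}{\eta}.
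\]
\end{lemma}

\textbf{Approximate optimism.} For each node $v$, fix a most reliable simple path
$\gamma_v$ from $v_s$ to $v$, taking $\gamma_{v_g}=\pi^*$. Let $Q^*(v)$ be its
reliability, and define the predictable quantity
\[
\delta_t(v)=1-\prod_{e\in\gamma_v}\min\{1,\hat p_e(t)/p_e\}.
\]
Then $x_t(v)\ge(1-\delta_t(v))Q^*(v)$. A low label reduces the bonuses further along the
path, which could lower the later labels again. The next lemma controls this feedback.

\begin{lemma}[Label Optimism]
\label{lem:labels}
Write $\gamma_v=(e_1,e_2,\dots)$, and for real $n>0$ let
$D_v(n)=2\sum_id_{e_i}\bigl(nQ_i(\gamma_v)/(2\kappa)\bigr)$. Then $D_v$ is nonincreasing
and independent of the outcome sequences of the edges leaving $v$. Moreover,
\[
\delta_t(v)\le D_v(n_t)\quad\text{for all }t,\qquad
\|D_v(n)\|_3\lesssim\sqrt{\frac\kappa n}\;\frac{1-Q^*(v)}{\sqrt{Q^*(v)}} .
\]
\end{lemma}
\begin{proof}
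Monotonicity is inherited from $d_e$. Independence holds because no edge of $\gamma_v$
leaves $v$. The norm bound follows from Minkowski's inequality and
Lemmas~\ref{lem:under} and~\ref{lem:budget}.

Let $d_i=d_{e_i}(n_tQ_i/(2\kappa))$. If $\sum_id_i\ge1/2$, then
$\delta_t(v)\le1\le D_v(n_t)$. Otherwise we show by induction that
$\hat p_{e_i}(t)\ge(1-d_i)p_i$. If this holds at all positions before $i$, then
$x_t(e_i^-)\ge Q_i\prod_{l<i}(1-d_l)\ge Q_i/2$. The index of $e_i$ is thus evaluated at
some $\tau\ge n_tQ_i/(2\kappa)$, which gives the claim at position $i$. Hence
$\delta_t(v)\le1-\prod_i(1-d_i)\le\sum_id_i$.
\end{proof}

\textbf{Charging a suboptimal selection.} Consider an episode with
$\pi_t=(e_1,\dots,e_L)$ and $\Delta_t>0$. Abbreviate
\[
x_i=x_t(e_i^-),\quad q_i=\max\{\hat p_{e_i}(t),p_i\},\quad
u_i=u_{e_i,F_{e_i}(t)}(n_tx_i/\kappa),\quad r_i=\prod_{l\le i}\frac{q_l}{p_l}.
\]
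Since $\sqrt{q_i}-\sqrt{p_i}=(1-p_i)u_i$, we have
\begin{equation}
\label{eq:qp}
q_i-p_i\le2\sqrt{q_i}\,(1-p_i)u_i .
\end{equation}

\begin{definition}[Episode Types]
The episode is \emph{pessimistic} if $\delta_t(v_g)>\Delta_t/(2p^*)$. Otherwise it is
\emph{mild} if $r_L<2$ and \emph{gross} if $r_L\ge2$. Set
$\lambda_t=\Delta_t/(\sigma^2+\Delta_t)$ in a mild episode and $\lambda_t=1$ in a gross
one. The type of an episode is predictable.
\end{definition}

The following lemma is the main step. It bounds the gap by the expected overestimation
of the edge that fails, and it counts only errors above a threshold that does not
shrink with $L$.

\begin{lemma}[Suboptimal Selection Implies Overestimation at the Failure]
\label{lem:key}
Let $a_i=\sqrt{p^*/Q_i(\pi_t)}$. In a mild or gross episode there is a predictable set
$I$ of positions such that
\begin{equation}
\label{eq:key}
\Delta_t\le16\sum_{i\in I}f_i\,a_iu_i\,\one\{u_i>\lambda_ta_i/48\}.
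\end{equation}
Every $i\in I$ satisfies $p^*/2\le x_i\le2Q_i$. In a mild episode, every $i\in I$ also
satisfies $e_i\notin\pi^*$ and $Q_i\ge Q^*(e_i^-)/4$.
\end{lemma}
\begin{proof}
Write $P=P(\pi_t)$, $\Delta=\Delta_t$ and $\lambda=\lambda_t$. Let $j=L$ in a mild
episode, and let $j$ be the first position with $r_j\ge2$ in a gross one. The episode is
not pessimistic, so
\[
x_i\ge x_i\hat p_{e_i}(t)\ge x_t(v_g)\ge p^*-\Delta/2\ge p^*/2\qquad\text{for all }i.
\]
For $i\le j$ we also have $x_i\le r_{i-1}Q_i\le2Q_i$. Therefore
\begin{equation}
\label{eq:floor}
Q_iq_i\ge p^*/4\qquad(i\le j).
\end{equation}
We next find $I\subseteq\{1,\dots,j\}$ and $\Gamma\ge\Delta$ such that
\begin{equation}
\label{eq:two}
1-\prod_{i\in I}\frac{p_i}{q_i}\ge\frac{\Gamma}{2p^*},\qquad
B:=\sum_{i\in I}\frac{1-p_i}{\sqrt{Q_iq_i}}\le\frac{6\Gamma}{\lambda\,(p^*)^{3/2}} .
\end{equation}

\textbf{Gross episodes.} Take $I=\{1,\dots,j\}$ and $\Gamma=p^*$. The first inequality
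says that $r_j\ge2$. By Lemma~\ref{lem:budget} and~\eqref{eq:floor}, the terms of $B$
with $i<j$ sum to at most $2/\sqrt{Q_j}\le4/\sqrt{p^*}$, and the last term is at most
$2/\sqrt{p^*}$.

\textbf{Mild episodes.} Take $I=\{i:e_i\notin\pi^*\}$ and $\Gamma=\Delta$. The product
of the indices along $\pi_t$ is at least their product along $\pi^*$. Cancelling the
common edges gives
\[
\prod_{i\in I}q_i\ge\prod_{e\in\pi^*\setminus\pi_t}\hat p_e(t)
\ge(1-\delta_t(v_g))\prod_{e\in\pi^*\setminus\pi_t}p_e ,
\]
and hence
\begin{equation}
\label{eq:cancel}
P\prod_{i\in I}\frac{q_i}{p_i}\ge p^*-\frac\Delta2 .
\end{equation}
Thus $\prod_{I}p_i/q_i\le(p^*-\Delta)/(p^*-\Delta/2)\le1-\Delta/(2p^*)$, which is the
first inequality. Next, $p^*/2\le x_t(v_g)\le r_LP$ gives $P\ge p^*/4$, so
Lemma~\ref{lem:budget} yields $B\le4(1-P)/\sqrt{p^*}$. The second inequality follows
because $p^*(1-P)\le\sigma^2+\Delta=\Delta/\lambda$.

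To bound $Q_i$ from below, follow $\gamma_{e_i^-}$ and then $e_i,\dots,e_L$. This walk
contains a path in $\Psi$, so $Q^*(e_i^-)P/Q_i\le p^*$. Hence $Q_i\ge Q^*(e_i^-)/4$.

\textbf{Discarding small errors.} By~\eqref{eq:two} and~\eqref{eq:qp},
\[
\frac{\Gamma}{2p^*}\le\sum_{i\in I}\Bigl(1-\frac{p_i}{q_i}\Bigr)
\le\sum_{i\in I}\frac{2(1-p_i)u_i}{\sqrt{q_i}} .
\]
Positions with $u_i\le\lambda a_i/48$ contribute at most
$\lambda\sqrt{p^*}B/24\le\Gamma/(4p^*)$ to the last sum. The other positions therefore
contribute at least $\Gamma/(4p^*)$. By~\eqref{eq:floor}, $\sqrt{q_i}\ge a_i/2$, so the
$i$-th term is at most $4(1-p_i)u_i/a_i=4f_ia_iu_i/p^*$. This proves~\eqref{eq:key}.
\end{proof}

\begin{theorem}[Regret of \alg{}]
\label{thm:main}
Let $\kappa\in[1,m]$ and $\ell=1+\ln(m/\kappa)$. Under Assumption~\ref{ass}, for every
$T\ge2$, \alg{} satisfies all of the following:
\begin{align*}
\textup{(a)}\quad R(T)&\lesssim\Bigl(m+\sum_{e\in\tilde E}\frac{\sigma^2}{\Delta_e}\Bigr)\ln T
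+\frac{\kappa\sigma^2}{\Delta_{\min}},\\
\textup{(b)}\quad R(T)&\lesssim\sum_{\pi:\Delta(\pi)>0}\frac{\tilde C(\pi)^2\ln T}{\Delta(\pi)}
+\frac{\kappa\sigma^2}{\Delta_{\min}},\\
\textup{(c)}\quad R(T)&\lesssim\min\bigl\{p^*T,\ \sigma\sqrt{\ell mT}+\ell m\bigr\}.
\end{align*}
For $\kappa=1$, the last term of \textup{(a)} and of \textup{(b)} can be omitted. For
$\kappa=m$, we have $\ell=1$ in \textup{(c)}.
\end{theorem}
\begin{proof}[Proof Sketch]
Lemma~\ref{lem:labels} bounds the cost of the pessimistic episodes. In the other
episodes, Lemmas~\ref{lem:key} and~\ref{lem:charge} move the regret onto the failed
edge. The weight $a_i$ of an edge is nearly the same each time that edge is charged. It
multiplies both the charge and the threshold in~\eqref{eq:key}, so it cancels when
Lemma~\ref{lem:over} sums over the failures. Appendix~\ref{app:main} gives the complete
proof.
\end{proof}

\subsection{Matching Lower Bounds}
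\label{sec:lower}

Let $G_K$ consist of $K\ge2$ internally disjoint two-edge routes from $v_s$ to $v_g$,
so that $m=2K$. Let the second edge of each route have success probability one. \srp{}
on $G_K$ is a $K$-armed Bernoulli bandit, and the classical
arguments~\cite{acfs,lr} apply. Appendix~\ref{app:lower} tracks their dependence on
$p^*$.

\begin{theorem}[Lower Bounds]
\label{thm:lower}
\textup{(a)} For every $K\ge2$, $T\ge1$, $p^*\in(0,1)$ and every algorithm, even one that
knows $p^*$, some environment on $G_K$ with optimal reliability $p^*$ has
$R(T)\gtrsim\min\{p^*T,\ \sigma\sqrt{mT}+m\}$.

\textup{(b)} Suppose that an algorithm has $R(T)=o(T^\alpha)$ for every $\alpha>0$ in
every environment on $G_K$. Then, in each such environment,
$\liminf_{T\to\infty}R(T)/\ln T\ge\frac12\sum_{e\in\tilde E}\sigma^2/\Delta_e$.
\end{theorem}

Consequently, for all $m\ge4$, $T\ge2$ and $p^*\in(0,1)$, the minimax regret over
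environments with at most $m$ edges and optimal reliability $p^*$ is
\[
\Theta\Bigl(\min\bigl\{p^*T,\ \sqrt{p^*(1-p^*)\,mT}+m\bigr\}\Bigr).
\]

\subsection{Discussion}
\label{sec:disc}

\textbf{Comparison with earlier bounds.} Take $\kappa=1$. Since $\tilde C\le C$, the
bound in Theorem~\ref{thm:main}(b) is at most a constant multiple of~\eqref{eq:sz} on
every instance and at every horizon. It is a variance-aware path-level bound with no
warm-up term, which addresses two of the directions proposed in~\cite{sz}.

The bound in part~(a) can be exponentially smaller. Join $K$ diamonds in series, each
with two branches of reliabilities $2^{-1/K}$ and $(1-\beta)2^{-1/K}$. Then $m=4K$,
$p^*=1/2$ and $\Delta_e=\beta/2$. The right side of~\eqref{eq:sz} exceeds $2^K\ln T$,
while part~(a) gives $O(K\ln T/\beta)$.

Relative to BCUCB-T, the coefficient of $\sum_e\ln T/\Delta_e$ falls from
$\ln L_{\max}$ to $\sigma^2$. With $\kappa=m$, the coefficient of $\sqrt{mT}$ falls
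from $\sqrt{\ln L_{\max}\ln T}$ to $\sigma$. By Theorem~\ref{thm:lower}, neither
coefficient can be reduced by more than a constant factor in general.

\textbf{Other feasible sets.} The graph structure is used to gain the factors of
$\sigma$. Removing the logarithms does not require it. Let $\Psi$ be any family of
tuples of distinct items from an $m$-element set, with the same rewards and feedback and
with Assumption~\ref{ass}. Appendix~\ref{app:ccb} proves the following.

\begin{proposition}[Conjunctive CCBs]
\label{prop:ccb}
Let $\pi_t$ maximize $\prod_{e\in\pi}q_{e,F_e(t)}(n_t/\kappa)$ over $\Psi$, and let
$T\ge2$. If $\kappa=1$, then $R(T)\lesssim\sum_{e\in\tilde E}\ln T/\Delta_e$. If
$\kappa=m$, then $R(T)\lesssim\sqrt{mT}$.
\end{proposition}

\textbf{Limitations.} The guarantees are for \alg{}, and we prove nothing new about the
two algorithms of~\cite{sz}. We have not optimized the constants or run experiments.
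The lower bounds use one family of graphs, so a particular graph may admit smaller
regret. Finally, the two tunings differ: $\kappa=1$ loses a logarithm of $m$ in~(c), and
$\kappa=m$ adds $m\sigma^2/\Delta_{\min}$ to~(a) and~(b). MOSS has a comparable weakness
in ordinary bandits~\cite{lattimore}.

\section{Conclusion}

Charging regret to the one edge that fails shows that \srp{} with $m$ edges has the
minimax regret of an $m$-armed Bernoulli bandit with the same optimal mean, up to a
constant factor. This holds however long and numerous the paths are, and it takes one
shortest-path computation per episode. We leave open whether one tuning can combine the
guarantees of $\kappa=1$ and $\kappa=m$, and whether the same accounting gives a regret
bound for Thompson Sampling.

\appendix

\section{Concentration Lemmas for the Index}
\label{app:conc}

Lemmas~\ref{lem:under} and~\ref{lem:over} are trivial when $p_e=1$. Fix an edge with
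$p=p_e<1$ and drop the subscript $e$. Put
\[
\theta=\artanh\sqrt p,\qquad\hat\theta_k=\artanh\sqrt{\bar p_k},\qquad
b_k=\artanh h_k(\tau).
\]
For $k\ge4$, the addition formula for $\tanh$ turns~\eqref{eq:index} into
\[
\sqrt{q_k(\tau)}=\tanh(\hat\theta_k+b_k),\qquad\cosh b_k=(1+\tau/k)^{2/k}.
\]
In particular, $b_k$ decreases in $k$.

\begin{lemma}[Concentration on the Failure Clock]
\label{lem:conc}
For $k\ge1$ and $z>0$, each of the events $\{\exists j\ge k:\hat\theta_j\ge\theta+z\}$
and $\{\exists j\ge k:\hat\theta_j\le\theta-z\}$ has probability at most
$(\cosh z)^{-2k}$.
\end{lemma}
\begin{proof}
Let $Y_i$ be the number of successes between the $(i-1)$-th and the $i$-th failure. The
$Y_i$ are i.i.d.\ with mass function $\phi_p(y)=(1-p)p^y$ and mean
$p/(1-p)=\sinh^2\theta$. The mean of the first $j$ of them is
$\bar Y_j=\sinh^2\hat\theta_j$.

For the second event we may assume $z<\theta$: the event is empty if $z>\theta$, and the
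case $z=\theta$ follows by a limit. Let $\theta'=\theta\pm z$, with the sign matching
the event, and let $p'=\tanh^2\theta'$. The likelihood ratio
$M_j=\prod_{i\le j}\phi_{p'}(Y_i)/\phi_p(Y_i)$ is a nonnegative martingale with mean
one, and
\[
\ln M_j=j\Bigl(\ln\frac{1-p'}{1-p}+\bar Y_j\ln\frac{p'}{p}\Bigr).
\]
On the event, some $j\ge k$ has $(\bar Y_j-\sinh^2\theta')\ln(p'/p)\ge0$, and hence
$\ln M_j\ge k\,\mathrm{KL}(\phi_{p'}\|\phi_p)$. By Ville's inequality the event has
probability at most $\exp(-k\,\mathrm{KL}(\phi_{p'}\|\phi_p))$. Finally, Jensen's
inequality gives
\[
\exp\bigl(-\tfrac12\mathrm{KL}(\phi_{p'}\|\phi_p)\bigr)
\le\sum_{y\ge0}\sqrt{\phi_p(y)\phi_{p'}(y)}
=\frac{\sqrt{(1-p)(1-p')}}{1-\sqrt{pp'}}=\frac1{\cosh(\theta-\theta')}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:under}]
Let $\zeta=\sup_{k\ge4}(\theta-\hat\theta_k-b_k)_+\in[0,\theta]$. Fix $z>0$ and put
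$\alpha=(\cosh z)^{-2}$. Split the range of $k$ into blocks $[l,2l)$ with
$l=4,8,16,\dots$. On each block $b_k\ge b_{2l}$. Lemma~\ref{lem:conc} and the inequality
$\cosh(z+b)\ge\cosh z\cosh b$ give
\[
\Pr(\zeta>z)\le\sum_l\bigl(\cosh(z+b_{2l})\bigr)^{-2l}
\le\sum_l\alpha^l\Bigl(1+\frac\tau{2l}\Bigr)^{-2}\le\frac4{\tau^2}\sum_ll^2\alpha^l .
\]
The term $l=4$ of the last sum is $16\alpha^4$. For $l\ge8$ we have
$l^2\alpha^l\le8\sum_{l/2<j\le l}(j-3)\alpha^j$. Hence
\[
\sum_ll^2\alpha^l\le16\sum_{j\ge4}(j-3)\alpha^j=\frac{16\alpha^4}{(1-\alpha)^2}
=\frac{256}{\sinh^4(2z)} .
\]
Thus $\Pr(\sqrt\tau\sinh2\zeta>y)\le2^{10}y^{-4}$ for all $y>0$, and so
$\|\sinh2\zeta\|_3\lesssim\tau^{-1/2}$.

Every $k$ satisfies $\sqrt{q_k(\tau)}\ge\tanh(\theta-\zeta)$. Using $1-y^2\le2(1-y)$ and
$\cosh\theta\le2\cosh(\theta-\zeta)\cosh\zeta$, we obtain
\[
d(\tau)\le2\Bigl(1-\frac{\tanh(\theta-\zeta)}{\tanh\theta}\Bigr)
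=\frac{2\sinh\zeta}{\sinh\theta\cosh(\theta-\zeta)}
\le\frac{2\sinh2\zeta}{\sinh\theta\cosh\theta}
=\frac{2(1-p)}{\sqrt p}\sinh2\zeta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
If $\eta\ge1$, then $W=0$ and we take $\Xi=0$. Let $\eta<1$. For $z\ge0$ we have
$\tanh(\theta+z)-\tanh\theta\le(1-p)\tanh z$, and $\tanh$ is subadditive on
$[0,\infty)$. So for $k\ge4$,
\[
u_k(\tau)\le\xi_k+h_k(\tau),\qquad\text{where }\xi_k=\tanh\bigl((\hat\theta_k-\theta)_+\bigr).
\]
Since $u_k(\tau)\le2\max\{\xi_k,h_k(\tau)\}$, it follows that
\[
W(\eta,\tau)\le\Xi(\eta)+2\sum_{k\ge4}h_k(\tau)\one\{h_k(\tau)>\eta/2\},\qquad
\Xi(\eta):=4+2\sum_{k\ge4}\xi_k\one\{\xi_k>\eta/2\}.
\]
Lemma~\ref{lem:conc} gives $\Pr(\xi_k>y)\le(1-y^2)^k$ for $0<y<1$. Hence
$\sum_k\Pr(\xi_k>y)\le y^{-2}$ for all $y>0$, and
\[
\E\,\Xi(\eta)\le4+2\Bigl(\frac\eta2\cdot\frac4{\eta^2}+\int_{\eta/2}^\infty\frac{dy}{y^2}\Bigr)
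\le\frac{12}\eta .
\]
For the deterministic sum, write $\Lambda=\Lambda(\tau\eta^2)\ge1$. We have
$h_k(\tau)^2\le(4/k)\ln(1+\tau/k)$ and
$1+\tau/k\le(1+\tau\eta^2)\max\{1,1/(k\eta^2)\}$. Therefore
\[
h_k(\tau)\le2\sqrt{\Lambda/k}+2\sqrt{\bigl(\ln(1/(k\eta^2))\bigr)_+/k}.
\]
The right side is below $\eta/2$ when $k>16\Lambda/\eta^2$. Both of its terms are
nonincreasing in $k$, so its sum over the remaining $k$ is at most
\[
\frac{16\Lambda}\eta+\frac2\eta\int_0^1\sqrt{\frac{\ln(1/y)}y}\,dy\lesssim\frac\Lambda\eta .\qedhere
\]
\end{proof}

\section{Regret of \alg{} (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon\ge0$. Episodes with $\Delta_t\le\varepsilon$ cost at most
$\varepsilon T$ in total. Until~\eqref{eq:master} we consider only the other episodes,
which have $\Delta_t\ge\varepsilon_0:=\max\{\varepsilon,\Delta_{\min}\}$. Put
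\[
Z=\frac{p^*n_T}\kappa,\qquad\bar Z=\E Z,\qquad
a_e=\sqrt{\frac{p^*}{Q^*(e^-)}},\qquad\tau_e=\frac{2n_TQ^*(e^-)}\kappa=\frac{2Z}{a_e^2}.
\]
Let $\mathcal T$ be a set of episodes with predictable membership. Lemma~\ref{lem:charge}
with $g_t=\one\{t\in\mathcal T\}\Delta_t/(1-P(\pi_t))$ gives
\begin{equation}
\label{eq:clock}
\E\sum_{t\in\mathcal T}\Delta_t
=\E\sum_{t\in\mathcal T}\frac{\Delta_t}{1-P(\pi_t)}\one\{\text{episode }t\text{ fails}\}.
\end{equation}

\textbf{Early episodes.} Call an episode \emph{early} if $n_t<\kappa/p^*$. Fewer than
$\kappa/p^*$ early episodes fail, and $\Delta_t/(1-P(\pi_t))\le p^*$.
By~\eqref{eq:clock}, the early episodes cost at most $\kappa\le m$.

\textbf{Pessimistic episodes.} Let $H_n=2p^*D_{v_g}(n)$ and
$s=\sqrt{\kappa p^*}\,(1-p^*)$. By Lemma~\ref{lem:labels}, $\|H_n\|_3\lesssim s/\sqrt n$,
and a pessimistic episode has $\varepsilon_0\le\Delta_t<H_{n_t}$. Also
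$\E[H_n\one\{H_n>\varepsilon_0\}]\le\min\{\E H_n,\ \E H_n^3/\varepsilon_0^2\}$.
By~\eqref{eq:clock}, the pessimistic episodes cost at most
\begin{equation}
\label{eq:pess}
\sum_{n\ge1}\frac{\E[H_n\one\{H_n>\varepsilon_0\}]}{1-p^*}
\lesssim\frac1{1-p^*}\int_0^\infty\min\Bigl\{\frac s{y^{1/2}},\frac{s^3}{\varepsilon_0^2y^{3/2}}\Bigr\}dy
=\frac{4\kappa\sigma^2}{\varepsilon_0}.
\end{equation}

\textbf{Charges.} For the mild and gross episodes, apply Lemma~\ref{lem:charge} to the
right side of~\eqref{eq:key}, which is predictable. Their regret is at most the expected
total of the charges $16a_iu_i\one\{u_i>\lambda_ta_i/48\}$, where a charge is paid when
$e_i$ fails and $i\in I$. From here on we bound this total pathwise, so predictability
is no longer needed.

Suppose $e=e_i$ is charged in episode $t\le T$, and let $k=F_e(t)$. From
$x_i\le2Q_i\le2Q^*(e^-)$ we get
\[
a_i\ge a_e,\qquad u_i\le u_{e,k}(\tau_e).
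\]
Each pair $(e,k)$ is charged at most once.

\textbf{Mild episodes.} By Lemma~\ref{lem:key}, only edges $e\in\tilde E$ are charged,
and $a_i\le2a_e$. Moreover $\lambda_t\ge\lambda_e$, where
\[
\frac1{\lambda_e}=1+\frac{\sigma^2}{\max\{\varepsilon,\Delta_e\}} .
\]
The total charge to $e$ is thus at most $32a_eW_e(\lambda_ea_e/48,\tau_e)$. By
Lemma~\ref{lem:over} and the concavity of $\Lambda$, its expectation is
$\lesssim\Lambda(\bar Z\lambda_e^2)/\lambda_e$.

\textbf{Gross episodes that are not early.} Let
$\mathcal B_e=\{D_{e^-}(\kappa/p^*)>1/2\}$. By Lemma~\ref{lem:labels} and Markov's
inequality for the second moment, $\Pr(\mathcal B_e)\lesssim a_e^2$. Hence
$w_e=1+\one_{\mathcal B_e}/a_e$ satisfies $\|w_e\|_2\lesssim1$. It is also independent
of the outcome sequence of $e$.

Outside $\mathcal B_e$ we have $\delta_t(e^-)\le1/2$, because $n_t\ge\kappa/p^*$. Then
$2Q_i\ge x_i\ge Q^*(e^-)/2$, so $a_i\le2a_e$. On $\mathcal B_e$ we still have
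$2Q_i\ge x_i\ge p^*/2$, so $a_i\le2$. In both cases $a_i\le2a_ew_e$. The total charge to
$e$ is therefore at most
\[
32a_ew_eW_e(a_e/48,\tau_e)\lesssim a_ew_e\,\Xi_e(a_e/48)+w_e\Lambda(Z).
\]
The first term has expectation $\lesssim1$ by independence. The second has expectation
$\lesssim\Lambda(\bar Z)$ by the Cauchy--Schwarz and Jensen inequalities, since
$\Lambda^2$ is concave on $[0,\infty)$.

Adding all the contributions gives
\begin{equation}
\label{eq:master}
R(T)\lesssim\varepsilon T+\frac{\kappa\sigma^2}{\varepsilon_0}+m\Lambda(\bar Z)
+\sum_{e\in\tilde E}\frac{\Lambda(\bar Z\lambda_e^2)}{\lambda_e}.
\end{equation}

\textbf{Part (a).} Take $\varepsilon=0$ in~\eqref{eq:master}, and use $\bar Z\le T$ and
$\lambda_e\le1$. Every suboptimal path has an edge outside $\pi^*$, since otherwise its
reliability would be at least $p^*$. So $\Delta_{\min}=\Delta_e$ for some
$e\in\tilde E$, and the last term of~(a) is absorbed when $\kappa=1$.

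\textbf{Part (b).} By~\eqref{eq:pess} with $\varepsilon=0$, the pessimistic episodes
cost $\lesssim\kappa\sigma^2/\Delta_{\min}$. Fix a suboptimal path $\pi$. Let
$\mathcal T$ be the set of non-pessimistic episodes $t\le T$ that select it, and let
$M=\E|\mathcal T|$. For $t\in\mathcal T$, telescoping and~\eqref{eq:qp} give
\[
\frac{\Delta(\pi)}2\le\prod_iq_i-\prod_ip_i\le\sum_i(q_i-p_i)S_i
\le2\sum_i\frac{S_i}{Q_i}f_iu_i .
\]
For any $\eta>0$ we have $u_i\le\eta+u_i\one\{u_i>\eta\}$. Also $n_tx_i/\kappa\le T$,
and $W_{e_i}(\eta,T)=0$ when $\eta\ge1$. Lemmas~\ref{lem:charge} and~\ref{lem:over}
therefore give
\[
\E\sum_{t\in\mathcal T}f_iu_i\le\eta f_iM+\E\,W_{e_i}(\eta,T)\lesssim\eta f_iM+\frac{\ln T}\eta .
\]
Optimizing $\eta$ for each $i$ yields
\[
\Delta(\pi)M\lesssim\sum_i\frac{S_i}{Q_i}\sqrt{f_iM\ln T}=\tilde C(\pi)\sqrt{M\ln T}.
\]
Hence $\Delta(\pi)M\lesssim\tilde C(\pi)^2\ln T/\Delta(\pi)$, and summing over $\pi$
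proves~(b). When $\kappa=1$ the last term is absorbed, because every path satisfies
\[
\tilde C(\pi)^2\ge\sum_iS_i^2(1-p_i)\ge\frac12\sum_iS_i^2(1-p_i^2)
=\frac{1-P(\pi)^2}2\ge\frac{\sigma^2}2 .
\]

\textbf{Part (c).} The bound $R(T)\le p^*T$ is immediate. Episode $t$ fails with
conditional probability $1-p^*+\Delta_t$, so $\E n_T\le1+(1-p^*)T+R(T)$. Thus
$\bar Z\le(m/\kappa)y$, where $y=(1+\sigma^2T+R(T))/m$. For $0<\lambda\le1$,
\[
\Lambda(\bar Z\lambda^2)\le\ln(m/\kappa)+\Lambda(y\lambda^2)\le2\ell+\lambda\sqrt y .
\]
Take $\varepsilon=\sigma\sqrt{\ell m/T}$, so that
$1/\lambda_e\le1+\sigma\sqrt{T/(\ell m)}$. Then~\eqref{eq:master} gives
\[
R(T)\lesssim\sigma\sqrt{\ell mT}+\ell m+m\sqrt y
\lesssim\sigma\sqrt{\ell mT}+\ell m+\sqrt{mR(T)}.
\]
Solving this quadratic inequality in $\sqrt{R(T)}$ proves~(c).
\end{proof}

\section{Lower Bounds (Theorem~\ref{thm:lower})}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
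The Bernoulli relative entropy is at most the $\chi^2$-divergence, so
$\kl(p^*-\Delta,p^*)\le\Delta^2/\sigma^2$.

\textbf{Part (a).} Given $\Delta\in(0,p^*)$, let $\nu_0$ give every route reliability
$p^*-\Delta$. Let $\nu_i$ be the same, except that route $i$ has reliability $p^*$. Let
$M_i$ be the number of selections of route $i$ in $T$ episodes.

First take $\Delta=\min\{p^*/2,\ \sigma\sqrt{K/(8T)}\}$, and choose $i$ with
$\E_{\nu_0}M_i\le T/K$. By the chain rule, the relative entropy between the laws of the
history under $\nu_0$ and $\nu_i$ is at most $T\Delta^2/(K\sigma^2)\le1/8$. Pinsker's
inequality gives $\E_{\nu_i}M_i\le T/K+T/4\le3T/4$. So under $\nu_i$,
\[
R(T)\ge\Delta T/4\gtrsim\min\{p^*T,\ \sigma\sqrt{mT}\}.
\]

It remains to prove a lower bound of order $\min\{p^*T,m\}$. If $p^*\le1/2$, this
follows from the last display, because
$\min\{p^*T,m\}\le\sqrt{p^*mT}\le\sigma\sqrt{2mT}$. If $p^*>1/2$, take $\Delta=1/4$ and
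$T_0=\min\{T,\lfloor K/2\rfloor\}$. Under $\nu_0$, some route $i$ is left unselected in
the first $T_0$ episodes with probability at least $1/2$. This event has the same
probability under $\nu_i$. Under $\nu_i$ we then have
$R(T)\ge T_0/8\gtrsim\min\{p^*T,m\}$.

\textbf{Part (b).} The theorem of Lai and Robbins~\cite{lr} states that, under this
hypothesis, a route with gap $\Delta_i>0$ satisfies
$\liminf_T\E M_i/\ln T\ge1/\kl(p^*-\Delta_i,p^*)$. The route therefore contributes at
least $\sigma^2/\Delta_i$ to $\liminf_TR(T)/\ln T$. It contains two edges of $\tilde E$,
each with gap $\Delta_i$.
\end{proof}

Part~(a) does not depend on allowing $p_e=1$. Give the second edges probability $b<1$ and
divide the probabilities of the first edges by $b$. For a fixed algorithm and horizon,
the regret is continuous as $b\to1$.

\section{Conjunctive CCBs (Proposition~\ref{prop:ccb})}
\label{app:ccb}

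\begin{proof}[Proof of Proposition~\ref{prop:ccb}]
Put $\hat p_e(t)=q_{e,F_e(t)}(n_t/\kappa)$. Define $q_i$ and $u_i$ as before, with $x_i$
replaced by $1$. Define pessimistic episodes using
$\delta_t=1-\prod_{e\in\pi^*}\min\{1,\hat p_e(t)/p_e\}$ in place of $\delta_t(v_g)$.

We have $\delta_t\le D(n_t)$, where $D(n)=\sum_{e\in\pi^*}d_e(n/\kappa)$. Since
$Q_i\le1$, Lemmas~\ref{lem:under} and~\ref{lem:budget} give
$\|D(n)\|_3\lesssim\sqrt{\kappa/n}\,(1-p^*)/\sqrt{p^*}$. So~\eqref{eq:pess} still bounds
the cost of the pessimistic episodes with $\Delta_t>\varepsilon$.

In any non-pessimistic episode with $\Delta_t>0$, let $I=\{i:e_i\notin\pi^*\}$. The
derivation of~\eqref{eq:cancel} used only the maximality of $\pi_t$ and the bound on
$\delta_t$, so~\eqref{eq:cancel} holds. Telescoping with the true probabilities on the
prefix, and then using~\eqref{eq:qp}, we get
\[
\frac{\Delta_t}2\le\prod_{i\in I}q_i\prod_{i\notin I}p_i-\prod_ip_i
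\le\sum_{i\in I}Q_i(q_i-p_i)\le2\sum_{i\in I}f_iu_i .
\]
Since $\sum_if_i\le1$, it follows that
$\Delta_t\le8\sum_{i\in I}f_iu_i\one\{u_i>\Delta_t/8\}$. Let
$\eta_e=\max\{\varepsilon,\Delta_e\}$. By Lemma~\ref{lem:charge}, the non-pessimistic
episodes with $\Delta_t>\varepsilon$ cost at most
$8\sum_{e\in\tilde E}\E\,W_e(\eta_e/8,T/\kappa)$. Lemma~\ref{lem:over} now gives
\[
R(T)\lesssim\varepsilon T+\frac\kappa{\max\{\varepsilon,\Delta_{\min}\}}
+\sum_{e\in\tilde E}\frac{\Lambda(T\eta_e^2/\kappa)}{\eta_e}.
\]
For $\kappa=1$, take $\varepsilon=0$ and absorb $1/\Delta_{\min}$ as in the proof of
Theorem~\ref{thm:main}(a). For $\kappa=m$, take $\varepsilon=\sqrt{m/T}$. Since
$\Lambda(y)\le2+\sqrt y$, each summand is then at most $3\sqrt{T/m}$.
\end{proof}

\end{document}
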